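# A Minimax-Optimal Reduction from Reinforcement Learning to Online Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that reinforcement learning (RL) with general function approximators reduces to online least-squares regression at the minimax rate. The reduction changes the saddle-point formulation of RL in one place: it divides the advantage at a state $s$ by $1+\alpha v(s)$. With a generative model and approximators with $\dim(\Theta)$ parameters, it needs $\tilde O\big(\frac{\dim(\Theta)}{(1-\gamma)^3\epsilon^2}\big)$ samples. This is optimal, and it improves the bound of Cheng, Tachet des Combes, Boots and Gordon by a factor of the horizon, with approximation bias of the same order. For offline data we determine the sample complexity up to absolute constants. If a class $\mathcal W$ of weights bounded by $C$ contains the optimal density ratio, and a class $\mathcal F$ with $|\mathcal F|\ge|\mathcal W|$ contains the value functions of the induced policies, then it is
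$$\Theta\left(\frac{C\log|\mathcal W|}{(1-\gamma)^3\epsilon^2}+\frac{C\log|\mathcal F|}{(1-\gamma)^2\epsilon}\right).$$
The size of the value class therefore enters only a lower-order term. Neither result assumes Bellman completeness or any structure in the dynamics.

## 1 INTRODUCTION

The statistical cost of tabular RL is well understood. With a generative model, about $|\mathcal S||\mathcal A|(1-\gamma)^{-3}\epsilon^{-2}$ samples are necessary and sufficient to learn an $\epsilon$-optimal policy [2–4]. Large problems require function approximators, and there it is much less clear what is achievable.

Cheng et al. [1] proposed a modular approach. They let a no-regret learner solve the saddle-point problem of the linear program of RL, and they bounded the policy loss by its regret plus an approximation error. With linear approximators this takes $\tilde O(\dim(\Theta)(1-\gamma)^{-4}\epsilon^{-2})$ samples, and they conjectured that faster learning is possible. Two questions remain. Can a black-box reduction be statistically optimal? And what does each approximator, the *critic* that models values and the *actor* that models state-action distributions, contribute to the cost?

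We answer both. Our reduction accepts *any* two online regression algorithms, and its statistical error involves no measure of class size other than their regrets. With exponential weights it needs $\tilde O(\dim(\Theta)(1-\gamma)^{-3}\epsilon^{-2})$ samples, for linear or nonlinear critics and over the whole range of $\epsilon$.

The reduction rests on a multiplicative form of the Lagrangian. Dividing the advantage by $1+\alpha v(s)$ preserves the key identity of [1], which evaluates the Lagrangian at the value function of the output policy. It also gives the actor a credit that pays for the variance of its feedback, and it makes the critic's loss curved in the direction in which that loss is noisy.

This curvature introduces no bias, so the critic can learn at a fast rate. For offline data we obtain a bound in which $\log|\mathcal W|$ multiplies $\epsilon^{-2}$ but $\log|\mathcal F|$ multiplies only $\epsilon^{-1}$. A lower bound matches both terms.

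To our knowledge, earlier saddle-point methods with general classes charge both classes at order $\epsilon^{-2}$ or worse, and have at least the fourth power of the horizon [1, 5–8]. The cubic rate is known for tabular problems, recently also for model-free methods [9] and with sharp logarithms [10], and for linear transition models with anchor states [11]. Sharp horizon dependence is also known when the whole transition kernel is realizable [12]. Second-order dependence on nuisance functions is familiar from doubly robust estimation [13, 14]. In RL it has relied on consistent nuisance estimates, obtained for example under completeness conditions [15]. Our critic need not converge to anything.

Several ingredients come from elsewhere. Ratios of the form $Pv/v$ appear in the Donsker–Varadhan formula [16] and in risk-sensitive control [17]. Occupancy ratios have recently been estimated without completeness for a fixed policy [18]. Regression oracles give optimal reductions for contextual bandits [19], and the derivation of concentration from regret follows [20, 21].

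Finally, our results have two limitations. As in [1], the critic must approximate the value of the policy that is returned. Approximating only the optimal value is known not to suffice for the relaxed saddle-point problem [22]. Also, our bounds concern samples. The running time is that of the oracles, which is polynomial for tabular and log-linear critics but not in general, and the offline method enumerates $\mathcal W$.

## 2 SETUP & PRELIMINARIES

Consider a Markov decision process (MDP) with finite but arbitrarily large spaces $\mathcal S$ and $\mathcal A$, transition kernel $\mathcal P$, rewards $r(s,a)\in[0,1]$, initial distribution $p$ and discount $\gamma$. Let $H=1/(1-\gamma)$. From now on values are normalized:
$$v^\pi(s)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,s_0=s\Big]\in[0,1],\qquad V^\pi=p^\top v^\pi .$$
Replacing $\epsilon$ by $\epsilon/H$ converts our bounds to the scale of Section 1. Thus $H/\epsilon^2$ below is the cubic rate.

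### 2.1 The Saddle-Point Problem

For any $\mu\ge0$ on $\mathcal S\times\mathcal A$, not necessarily normalized, write
$$\mathbb E_\mu[f]=\sum_{s,a,s'}\mu(s,a)\mathcal P(s'|s,a)f(s,a,s').$$
Let $\pi_\mu(a|s)\propto\mu(s,a)$, and take $\pi_\mu$ uniform at states of zero mass. The temporal difference of $v\in[0,1]^{\mathcal S}$ is
$$e_v(s,a,s')=(1-\gamma)r(s,a)+\gamma v(s')-v(s)\in[-1,1].$$
The Lagrangian used in [1] is $\mathcal L(v,\mu)=p^\top v+H\,\mathbb E_\mu[e_v]$.

The normalized occupancy measure $\mu^\pi$ of a policy satisfies $V^\pi=\mathbb E_{\mu^\pi}[r]$. It is also *balanced*:
$$H\,\mathbb E_{\mu^\pi}[u(s)-\gamma u(s')]=p^\top u\quad\text{for every }u\in\mathbb R^{\mathcal S}.\tag{1}$$

### 2.2 Function Classes and Data

The critic has a class $\mathcal F\subseteq[0,1]^{\mathcal S}$. The actor has a reference distribution $\nu$ and a class of weights $\mathcal W\subseteq[0,C]^{\mathcal S\times\mathcal A}$, with $C\ge1$. A weight $w$ represents the measure $w\nu$. We can always sample from $p$. We consider two kinds of access to transitions, and attach a constant $K$ to each.

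- **Generative** ($K=1$). Each $w\nu$ is a distribution. We can sample from it and from $\nu$, and query the reward and next state at any pair.
- **Offline** ($K=C$). We see only independent tuples $(s,a,r(s,a),s')$ with $(s,a)\sim\nu$. To form $\pi_{w\nu}$ we assume that $\nu(a|s)$ is known. Corollary 3 removes this assumption.

The actor of [1] mixes basis distributions $\psi_1,\dots,\psi_{d_\mu}$. This is the generative case with $\nu=\frac1{d_\mu}\sum_k\psi_k$, $\mathcal W=\{\psi_k/\nu\}$ and $C=d_\mu$.

### 2.3 Online Regression

In round $n$, a deterministic *regression oracle* plays a predictor $g_n$ with values in $[-\frac12,\frac12]$. It then sees an input $x_n$ and a label $y_n\in\{\pm1\}$. It has regret $R\ge0$ against a class $\mathcal G$ of such predictors if, on every sequence of length $N$,
$$\sum_{n=1}^N(y_n-g_n(x_n))^2\le\sum_{n=1}^N(y_n-g(x_n))^2+R\quad\text{for all }g\in\mathcal G.\tag{2}$$
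The loss is $\frac29$-exp-concave on this range, so the exponentially weighted average has $R=\frac92\log|\mathcal G|$ [23, Section 3.3].

## 3 A MULTIPLICATIVE VIEW

We first explain why the usual approach loses a factor of $H$, and then modify the Lagrangian. The proofs for this section are in Appendix A.

### 3.1 The Cost of Unbalanced Flows

A sample of $He_v$ can have second moment $H^2$. Tabular analyses reduce this to $H$ through the law of total variance [2], which applies (1) to the square of a value function. With approximators, the actor can propose an unbalanced measure that dwells on noisy transitions, and a restricted critic may be unable to object. Solving the empirical problem exactly does not help.

**Proposition 1.** *Let $\gamma\ge\frac12$ and $\epsilon\le\frac12$. There is a four-state MDP with a critic class containing every $v^\pi$, and an actor class spanned by two basis distributions, one of them an optimal occupancy measure, such that the following holds. Estimate $\mathcal L$ from $N<H^2/(1024\epsilon^2)$ samples per state-action pair. With probability at least $3/32$, the exact max-min solution induces a policy with loss $2\epsilon$.*

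### 3.2 The Ratio Lagrangian

For $\alpha\in(0,1]$, define
$$\mathcal L_\alpha(v,\mu)=p^\top v+H\,\mathbb E_\mu\left[\frac{e_v}{1+\alpha v(s)}\right].\tag{3}$$
It has three useful properties. First, the comparator of [1] still works, because the denominator does not depend on the action.

**Lemma 1.** *For every $\mu\ge0$, $\ \mathcal L_\alpha(v^{\pi_\mu},\mu)=V^{\pi_\mu}$.*

Second, a true occupancy measure is credited for the second moment of its feedback, whatever the critic plays.

**Lemma 2.** *For every policy $\pi$ and every $v\in[0,1]^{\mathcal S}$, with $Y=e_v/(1+\alpha v(s))$,*
$$\mathcal L_\alpha(v,\mu^\pi)\ge\Big(1-\frac\alpha2\Big)V^\pi+\frac{\alpha H}4\,\mathbb E_{\mu^\pi}[Y^2].$$

Third, the loss is a positive combination of exponentials in logarithmic coordinates. We state this for a separate parameter $\beta\in(0,1]$, which the critic will use.

**Lemma 3.** *Let $u,v\in[0,1]^{\mathcal S}$, $\xi\ge0$ and $\rho=\log\frac{1+\beta v}{1+\beta u}$. Then*
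$$\begin{aligned}\beta\big(\mathcal L_\beta(v,\xi)-\mathcal L_\beta(u,\xi)\big)={}&\mathbb E_{s\sim p}\big[(1+\beta u(s))(e^{\rho(s)}-1)\big]\\
&+H\,\mathbb E_\xi\Big[\gamma\tfrac{1+\beta u(s')}{1+\beta u(s)}\big(e^{\rho(s')-\rho(s)}-1\big)+(1-\gamma)\tfrac{1+\beta r(s,a)}{1+\beta u(s)}\big(e^{-\rho(s)}-1\big)\Big].\end{aligned}$$

Every term has the form $b(e^t-1)$. Its linear part $bt$ has second moment of order $t^2$, and its curvature is of the same order. This is the situation in which regression has fast rates.

## 4 THE REDUCTION

Let $(v_n,\mu_n)_{n\le N}$ be any sequence with $v_n\in[0,1]^{\mathcal S}$ and $\mu_n\ge0$. Define
$$Y_n=\frac{e_{v_n}}{1+\alpha v_n(s)},\qquad \xi_n(s,a)=\frac{1+\beta v_n(s)}{1+\alpha v_n(s)}\,\mu_n(s,a),\qquad \hat\pi=\pi_{\xi_1+\dots+\xi_N}.\tag{4}$$
Two special cases matter. If $\alpha=\beta$, then $\hat\pi$ is the policy of the average of the $\mu_n$, exactly as in [1]. If every $\mu_n$ equals the same $\mu$, then $\hat\pi=\pi_\mu$ for all $\alpha$ and $\beta$.

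We measure the critic's regret, the actor's regret and the second moment of the feedback by
$$\mathrm{Regret}^c_N(v)=\sum_n\big[\mathcal L_\beta(v_n,\xi_n)-\mathcal L_\beta(v,\xi_n)\big],$$
$$\mathrm{Regret}^a_N(\mu)=\sum_n\big[\mathcal L_\alpha(v_n,\mu)-\mathcal L_\alpha(v_n,\mu_n)\big],\qquad \mathrm{Var}_N(\mu)=H\sum_n\mathbb E_\mu[Y_n^2].$$

**Theorem 1.** *For any sequence and any policy $\pi$,*
$$V^{\hat\pi}\ge\Big(1-\frac\alpha2\Big)V^\pi-\frac1N\Big[\mathrm{Regret}^c_N(v^{\hat\pi})+\mathrm{Regret}^a_N(\mu^\pi)-\frac\alpha4\mathrm{Var}_N(\mu^\pi)\Big].$$

The new feature is the last term. The actor is charged only for regret in excess of a multiple of the variance, so the variance itself never has to be bounded.

### 4.1 Proof of Theorem 1

By (4), $\mathcal L_\beta(v_n,\xi_n)=\mathcal L_\alpha(v_n,\mu_n)$. Since $\mathcal L_\beta$ is affine in its second argument, Lemma 1 gives $\sum_n\mathcal L_\beta(v^{\hat\pi},\xi_n)=NV^{\hat\pi}$. Hence
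$$\sum_n\mathcal L_\alpha(v_n,\mu_n)=NV^{\hat\pi}+\mathrm{Regret}^c_N(v^{\hat\pi}).\tag{5}$$
Adding $\mathrm{Regret}^a_N(\mu^\pi)$ turns the left side into $\sum_n\mathcal L_\alpha(v_n,\mu^\pi)$. Now apply Lemma 2 to each term. ∎

### 4.2 Function Approximators

The comparators $v^{\hat\pi}$ and $\mu^\pi$ need not belong to our classes. We measure the actor's approximation error by
$$\epsilon_a(\mu,\pi)=H\min\Big\{\frac98\|\mu-\mu^\pi\|_1,\ \frac{23}\alpha\big\|\sqrt\mu-\sqrt{\mu^\pi}\big\|_2^2\Big\}.$$

**Corollary 1.** *Suppose $\|\mu_n\|_1\le K$ for all $n$. For any $v\in[0,1]^{\mathcal S}$, any $\mu\ge0$ and any policy $\pi$,*
$$V^{\hat\pi}\ge\Big(1-\frac\alpha2\Big)V^\pi-\frac1N\Big[\mathrm{Regret}^c_N(v)+\mathrm{Regret}^a_N(\mu)-\frac\alpha8\mathrm{Var}_N(\mu)\Big]-7KH\|v-v^{\hat\pi}\|_\infty-\epsilon_a(\mu,\pi).$$

The proof is in Appendix B. For $K=1$, the bias has the order $H(\|v-v^{\hat\pi}\|_\infty+\|\mu-\mu^\pi\|_1)$ found in [1]. The second branch of $\epsilon_a$ can be much smaller: after tuning $\alpha$, an error in Hellinger distance is amplified only by $\sqrt H$.

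## 5 SAMPLE COMPLEXITY OF ONLINE REGRESSION

We now give each player a regression problem. Add a symbol $\bot$ that stands for the start and the end of a trajectory. Let $\lambda_v(s)=\log(1+\beta v(s))$ and $\lambda_v(\bot)=0$.

The critic's inputs are tuples $(i,j,b,c)$ with $i,j\in\mathcal S\cup\{\bot\}$, $b\in[0,2]$ and $|c|\le\log2$. The actor's inputs are tuples $(s,a,Y)$ with $|Y|\le1$. Their predictors are
$$g_v(i,j,b,c)=\frac b{25}\big(\lambda_v(j)-\lambda_v(i)-c\big),\qquad h_w(s,a,Y)=\frac{\alpha}{24C}\,w(s,a)\,Y .$$
The critic may play any $v\in[0,1]^{\mathcal S}$, and has regret $R_c$ against $\{g_v:v\in\mathcal F\}$. The actor may play any $w\in\mathrm{conv}(\mathcal W)$, and has regret $R_a$ against $\{h_w:w\in\mathcal W\}$. Exponential weights qualifies for both, by averaging $\lambda_v$ and $w$ respectively.

> **Algorithm 1: Online regression for RL**
>
> For $n=1,\dots,N$:
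>
> 1. The critic plays $v_n$ and the actor plays $w_n$. Set $\mu_n=w_n\nu$.
> 2. Draw a transition $(s,a,s')$ with $(s,a)\sim\nu$. Give the actor the input $(s,a,Y_n(s,a,s'))$ and the label $+1$.
> 3. Independently form an edge $(i,j,b)$ by one of three exclusive rules.
>    - With probability $\frac1{2KH}$, draw $s_0\sim p$ and take $(\bot,\ s_0,\ 1+\beta v_n(s_0))$.
>    - With probability $\frac12$, draw a transition from $\mu_n/K$. Offline, this means keeping a fresh tuple with probability $w_n(s,a)/C$. If a transition is obtained, take $\big(s,s',\frac{1+\beta v_n(s')}{1+\alpha v_n(s)}\big)$ with probability $\gamma$, and $\big(s,\bot,\frac{1+\beta r(s,a)}{1+\alpha v_n(s)}\big)$ otherwise.
>    - In all remaining cases take $(\bot,\bot,0)$.
> 4. Give the critic the input $(i,j,b,\lambda_{v_n}(j)-\lambda_{v_n}(i))$ and the label $-1$.
>
> Return the policy $\hat\pi$ in (4).

Each round uses at most two samples.

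**Theorem 2.** *Fix a policy $\pi$ and a measure $\mu=w\nu$ with $w\in\mathrm{conv}(\mathcal W)$. Let $\ell=\log(3/\delta)$ and $\epsilon_c=7KH\inf_{v\in\mathcal F}\|v-v^{\hat\pi}\|_\infty$. For any two regression oracles, with probability at least $1-\delta$,*
$$V^{\hat\pi}\ge\Big(1-\frac\alpha2\Big)V^\pi-\frac{12CH(R_a+5\ell)}{\alpha N}-\frac{25KH(51R_c+12\ell)}{\beta N}-\epsilon_c-\epsilon_a(\mu,\pi).$$

**Corollary 2.** *In the generative setting, let the actor mix $d_\mu$ basis distributions. Let $\mathcal F$ have $d_v$ bounded parameters and be Lipschitz in them in the supremum norm. For every $\epsilon\in(0,1]$, Algorithm 1 with $\alpha=\beta=\epsilon$ achieves $V^{\hat\pi}\ge V^\pi-\epsilon-\epsilon_c-\epsilon_a(\mu,\pi)$ with probability at least $1-\delta$, using*
$$\tilde O\Big(\frac{H\,(d_v+d_\mu\ell)}{\epsilon^2}\Big)\ \text{samples}.$$

*Proof.* Run exponential weights on the bases and on an $\frac\epsilon{28H}$-net of $\mathcal F$. Then $C=d_\mu$, $R_a=O(\log d_\mu)$ and $R_c=\tilde O(d_v)$, and the net adds at most $\epsilon/4$ to $\epsilon_c$. Choose $N$ so that the two regret terms in Theorem 2 sum to at most $\epsilon/4$. ∎

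This covers the linear critics of [1], clipped to $[0,1]$, with $\dim(\Theta)=d_v+d_\mu$. The corresponding bound in [1] is $\tilde O(H^2\dim(\Theta)/\epsilon^2)$. If $\lambda_v$ is linear over a convex parameter set, as in the tabular case, the critic faces ordinary online linear regression and needs no net (Appendix C.4).

### 5.1 Proof Sketch of Theorem 2

For the actor, the square loss acts as a Bernstein correction. Two martingale bounds turn (2) into a bound on $\mathrm{Regret}^a_N(\mu)-\frac\alpha8\mathrm{Var}_N(\mu)$, which is what Corollary 1 requires.

For the critic, the prediction in each round is zero. So (2) says that $\sum_n(2g_v+g_v^2)(x_n)\ge-R_c$ for all $v\in\mathcal F$. We must pass to conditional expectations uniformly in $v$, since the comparator depends on the data. We show that the mere existence of the oracle permits this, at the price of replacing $g_v^2$ by $7g_v^2$. The curvature in Lemma 3 absorbs the quadratic term. The full proof is in Appendix C.

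### 5.2 The Exact Rate for Offline Data

In Theorem 2, only $\alpha$ causes bias. We would therefore like to take $\beta=1$. In general this reweights the average in (4), and the output can leave the class of policies whose values $\mathcal F$ models. With offline data we avoid the difficulty by running one critic for each $w$, on shared data.

**Assumption 1.** $\mathcal W$ is finite, and $v^{\pi_{w\nu}}\in\mathcal F$ for every $w\in\mathcal W$.

For each $w\in\mathcal W$, run Algorithm 1 with $\beta=1$ and $w_n=w$ in every round, on the same $2N$ tuples. In round $n$, also draw a fresh $s_{0,n}\sim p$. Let $h_n$ be the value of $h_w$ at the actor's input, and compute
$$\hat J(w)=\frac1N\sum_n\Big[v_n(s_{0,n})+\frac{12CH}\alpha\big(2h_n-h_n^2\big)\Big].\tag{6}$$
Return $\hat\pi=\pi_{\hat w\nu}$, where $\hat w$ maximizes $\hat J$.

**Theorem 3.** *Let Assumption 1 hold, let $\ell=\log(5|\mathcal W|/\delta)$, and set $\alpha=\min\{1,\sqrt{CH\ell/N}\}$. With probability at least $1-\delta$, every policy $\pi$ with $\mu^\pi\in\{w\nu:w\in\mathcal W\}$ satisfies*
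$$V^\pi-V^{\hat\pi}=O\Big(\sqrt{\frac{CH\ell}N}+\frac{CH(R_c+\ell)}N\Big),$$
*with an absolute constant. For finite $\mathcal F$ one can take $R_c=\frac92\log|\mathcal F|$.*

Thus any critic with $R_c=o(\sqrt N)$ leaves the leading term unchanged. The same argument applies to action-value classes, under realizability assumptions of the kind used in [5, 8].

**Corollary 3.** *Let $\Pi$, $\mathcal W$ and $\mathcal Q\subseteq[0,1]^{\mathcal S\times\mathcal A}$ be finite. Suppose $\mathcal Q$ contains the normalized action-value function of every $\pi\in\Pi$. Without knowing $\nu$, one can compete with every $\pi\in\Pi$ such that $\mu^\pi\in\{w\nu:w\in\mathcal W\}$. The error is that of Theorem 3, with $\ell=\log(5|\Pi||\mathcal W|/\delta)$ and $R_c=\frac92\log|\mathcal Q|$.*

Neither term of Theorem 3 can be improved, and the rate in Corollary 2 is optimal in $\dim(\Theta)$, $H$ and $\epsilon$ up to logarithms.

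**Theorem 4.** *Let $\gamma\ge\frac12$, $C\ge5$ and $\epsilon\le\frac1{48}$, and let $d'\ge d\ge5$ be integers. Consider algorithms that return an $\epsilon$-optimal stationary policy with probability at least $7/8$.*

*(i) Suppose an offline algorithm does so whenever $|\mathcal W|\le2^d$, $|\mathcal F|\le2^{d'}$, Assumption 1 holds, and $\mathcal W$ represents an optimal occupancy measure. Even if it knows $\nu$, it needs*
$$\Omega\Big(\frac{CHd}{\epsilon^2}+\frac{CHd'}{\epsilon}\Big)\ \text{tuples}.$$

*(ii) With a generative model, an algorithm needs a budget of $\Omega(Hd/\epsilon^2)$ queries on MDPs with $d+2$ states and two actions.*

The proofs are in Appendices D and E.

## 6 CONCLUSION

A multiplicative form of the Lagrangian makes the reduction from RL to no-regret learning statistically optimal, and lets both players be arbitrary regression oracles. It also separates their costs: for offline data the actor's class determines the leading term, and the critic's class determines the second-order term. Two questions remain open. One is whether the optimal rate can be attained with per-round time linear in the number of parameters. The other is whether, in Corollary 3, $\log|\mathcal W|$ can also be moved to the second-order term.

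---

# Appendix

## A Missing Proofs of Section 3

### A.1 Proof of Proposition 1

The process starts at a state $s_0$, where both actions return to $s_0$. Action 1 has reward $1$ and action 2 has reward $1-2\epsilon$. An unreachable state $x$ has reward $0$ and moves with equal probability to one of two absorbing states, with rewards $1$ and $0$.

Let $\mathcal F$ be the set of all value functions. Its members have $v(x)=\gamma/2$ and differ only in $v(s_0)\in[1-2\epsilon,1]$. Let $\mu^*$ be the point mass at $(s_0,1)$. Let $\mu'$ put mass $\frac12$ on each of $(s_0,2)$ and $(x,1)$.

Write $\hat q$ for the empirical frequency of the rewarding successor of $(x,1)$. For $\mu_t=(1-t)\mu^*+t\mu'$,
$$\min_{v\in\mathcal F}\hat{\mathcal L}(v,\mu_t)=1+t\Big[\frac{\gamma H}2\Big(\hat q-\frac12\Big)-2\epsilon\Big].$$
If $\hat q-\frac12>8\epsilon/H$, the unique maximizer is $t=1$, and its policy takes action 2.

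We have $\hat q-\frac12=Z/(2N)$, where $Z$ is a sum of $N$ independent signs. Since $\mathbb EZ^4\le3N^2$, the Paley–Zygmund inequality and symmetry give $\Pr(Z\ge\sqrt N/2)\ge3/32$. On this event $\hat q-\frac12\ge\frac1{4\sqrt N}>8\epsilon/H$. ∎

### A.2 Proof of Lemma 1

For $v=v^{\pi_\mu}$, the Bellman equation gives $\sum_{a,s'}\mu(s,a)\mathcal P(s'|s,a)e_v(s,a,s')=0$ at every state $s$. Dividing by $1+\alpha v(s)$ and summing shows that the second term of (3) vanishes. ∎

### A.3 Proof of Lemma 2

Let $y=(1-\gamma)r(s,a)+\gamma v(s')$ and $f(x)=\frac1\alpha\log(1+\alpha x)$. Then
$$1+\alpha Y=\frac{1+\alpha y}{1+\alpha v(s)}.\tag{7}$$
For $z\in(-1,1]$ we have $z\ge\log(1+z)+z^2/4$. Indeed, the difference vanishes at zero and has derivative $\frac{z(1-z)}{2(1+z)}$. Applying this with $z=\alpha Y$, and then using concavity of $f$, gives
$$Y\ge f(y)-f(v(s))+\frac\alpha4Y^2\ge(1-\gamma)f(r)+\gamma f(v(s'))-f(v(s))+\frac\alpha4Y^2 .$$
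Apply $H\mathbb E_{\mu^\pi}$ and use (1) with $u=f(v)$:
$$\mathcal L_\alpha(v,\mu^\pi)\ge p^\top\big(v-f(v)\big)+\mathbb E_{\mu^\pi}[f(r)]+\frac{\alpha H}4\mathbb E_{\mu^\pi}[Y^2].$$
Finally, $f(v)\le v$ and $f(r)\ge r-\alpha r^2/2\ge(1-\alpha/2)r$. ∎

### A.4 Proof of Lemma 3

As in (7),
$$\frac{\beta e_v}{1+\beta v(s)}=\frac{\gamma(1+\beta v(s'))+(1-\gamma)(1+\beta r(s,a))}{1+\beta v(s)}-1 .$$
Substitute $1+\beta v=(1+\beta u)e^\rho$ and subtract the same expression for $u$. For the initial term, use $\beta(v-u)=(1+\beta u)(e^\rho-1)$. ∎

## B Missing Proofs of Section 4

We prove Corollary 1 by changing the two comparators in Theorem 1.

**The critic.** Let $\varepsilon=\|v-v^{\hat\pi}\|_\infty$. Replacing $v^{\hat\pi}$ by $v$ changes the temporal difference by at most $2\varepsilon$, and the reciprocal of the denominator by at most $\varepsilon$. So their product changes by at most $3\varepsilon$. Since $\|\xi_n\|_1\le2K$,
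$$\mathrm{Regret}^c_N(v^{\hat\pi})\le\mathrm{Regret}^c_N(v)+N(1+6KH)\varepsilon\le\mathrm{Regret}^c_N(v)+7NKH\varepsilon .$$

**The actor.** Let $\Delta=\mu^\pi-\mu$. Let $m_n(s,a)$ and $\sigma_n^2(s,a)$ be the first and second moments of $Y_n$ given $(s,a)$, so that $|m_n|\le\sigma_n\le1$. The difference
$$\Big[\mathrm{Regret}^a_N(\mu^\pi)-\frac\alpha4\mathrm{Var}_N(\mu^\pi)\Big]-\Big[\mathrm{Regret}^a_N(\mu)-\frac\alpha8\mathrm{Var}_N(\mu)\Big]$$
equals $H\sum_n\sum_{s,a}T_n(s,a)$, where
$$T_n=\Delta\Big(m_n-\frac\alpha8\sigma_n^2\Big)-\frac\alpha8\mu^\pi\sigma_n^2\le\frac98|\Delta|\sigma_n-\frac\alpha8\mu^\pi\sigma_n^2 .$$
In particular $T_n\le\frac98|\Delta|$, which gives the first branch of $\epsilon_a$.

For the second branch, fix a pair with $\Delta\ne0$ and let $\eta=(\sqrt\mu-\sqrt{\mu^\pi})^2$ there.

- If $\mu\le4\mu^\pi$, then $\Delta^2\le9\mu^\pi\eta$. Maximizing over $\sigma_n$ gives $T_n\le\frac{81\Delta^2}{32\alpha\mu^\pi}\le23\eta/\alpha$.
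- If $\mu>4\mu^\pi$, then $|\Delta|\le3\eta$, so again $T_n\le23\eta/\alpha$.

Thus the difference is at most $N\epsilon_a(\mu,\pi)$. ∎

## C Proof of Sample Complexity of Online Regression

Write $\mathbb E_n$ for expectation conditional on the history before round $n$. In this appendix $\ell>0$ is arbitrary.

### C.1 Regret Implies Uniform Concentration

**Lemma 4.** *Suppose some oracle has regret $R$ against a class $\mathcal G$ of functions with values in $[-\frac12,\frac12]$. Let $x_1,\dots,x_N$ be any adapted sequence of inputs. With probability at least $1-e^{-\ell}$, every $g\in\mathcal G$ satisfies*
$$\sum_n(2g+g^2)(x_n)\le\sum_n\mathbb E_n\big[(2g+7g^2)(x_n)\big]+50R+12\ell .$$

*Proof.* First consider any inputs $z_n$ and signs $\sigma_n$ such that $\sigma_n$ is uniform given $z_1,\dots,z_n,\sigma_1,\dots,\sigma_{n-1}$. Define
$$A=\sup_g\sum_n\big(2\sigma_ng(z_n)-g(z_n)^2\big),\qquad B=\sup_g\sum_n\Big(\sigma_n-\frac12\Big)g(z_n)^2 .$$

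*Step 1: $\mathbb Ee^{A/2}\le e^{R/2}$.* Run the oracle with labels $\sigma_n$, and call its predictions $\hat y_n$. By (2), $A\le R+\sum_n(2\sigma_n\hat y_n-\hat y_n^2)$. The claim follows by applying $\cosh(\hat y)\le e^{\hat y^2/2}$ one round at a time.

*Step 2: $\mathbb Ee^B\le e^{6R}$.* For a label sequence $y$, now let $\hat y_n$ be the oracle's prediction given $z_{\le n}$ and $y_{<n}$. Let $P$ be the law under which $y_n$ has conditional mean $\hat y_n$, and set
$$Z=\mathbb E_{y\sim P}\exp\Big(\sum_n\Big(\sigma_n-\frac18\Big)\hat y_n^2\Big).$$
We have $\cosh(\hat y^2)\le e^{\hat y^4/2}\le e^{\hat y^2/8}$. Hence the truncations of $Z$ to the first $n$ rounds form a supermartingale, and $\mathbb EZ\le1$.

Fix the inputs, the signs and a function $g\in\mathcal G$, and write $g_n=g(z_n)$. Let $P_g$ draw independent labels with means $g_n$. Averaging (2) under $P_g$ gives
$$\mathbb E_{P_g}\sum_n(\hat y_n-g_n)^2\le R.$$
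By the chain rule and the bound $\mathrm{KL}\le\chi^2$,
$$\mathrm{KL}(P_g\|P)\le\mathbb E_{P_g}\sum_n\frac{(\hat y_n-g_n)^2}{1-\hat y_n^2}\le\frac43R .$$
Also $|\hat y_n^2-g_n^2|\le\frac13g_n^2+4(\hat y_n-g_n)^2$, and therefore
$$\Big(\sigma_n-\frac18\Big)\hat y_n^2\ge\Big(\sigma_n-\frac12\Big)g_n^2-\frac92(\hat y_n-g_n)^2 .$$
The variational inequality $\log\mathbb E_Pe^X\ge\mathbb E_{P_g}X-\mathrm{KL}(P_g\|P)$ now yields $\log Z\ge\sum_n(\sigma_n-\frac12)g_n^2-6R$. This holds for every $g$, so $B\le\log Z+6R$.

*Step 3: symmetrization.* Let
$$S=\sup_g\sum_n\Big[(2g+g^2)(x_n)-\mathbb E_n(2g+7g^2)(x_n)\Big].$$
Given the original process, draw $x_n'$ from the conditional law of $x_n$ given the history before round $n$, independently over $n$. Draw independent uniform signs $\sigma_n$. Set $(z_n^+,z_n^-)=(x_n,x_n')$ if $\sigma_n=1$, and swap the pair otherwise.

Since $x_n$ and $x_n'$ are conditionally i.i.d., both $(z_n^+,\sigma_n)$ and $(z_n^-,-\sigma_n)$ satisfy the hypothesis of Steps 1 and 2. Call the resulting variables $A^\pm$ and $B^\pm$.

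The expression $(2\sigma g-g^2)+4(\sigma-\frac12)g^2$ equals $2g+g^2$ when $\sigma=1$, and $-(2g+7g^2)$ when $\sigma=-1$. Hence
$$S\le\mathbb E\big[A^++4B^++A^-+4B^-\,\big|\,\text{original process}\big].$$
Jensen's inequality, followed by Hölder's inequality with weights $\frac16,\frac13,\frac16,\frac13$, gives
$$\mathbb Ee^{S/12}\le\big(e^{R/2}\big)^{1/3}\big(e^{6R}\big)^{2/3}=e^{50R/12}.$$
Markov's inequality completes the proof. ∎

### C.2 Regret of the Critic

**Lemma 5.** *However the actor chooses $w_n$ from the past, with probability at least $1-e^{-\ell}$,*
$$\mathrm{Regret}^c_N(v)\le\frac{25KH}\beta(51R_c+12\ell)\quad\text{for all }v\in\mathcal F .$$

*Proof.* Let $x_n$ be the critic's input, with edge $(i_n,j_n,b_n)$. For $v\in\mathcal F$, set $\rho_n=\lambda_v-\lambda_{v_n}$ and $t_n=\rho_n(j_n)-\rho_n(i_n)$. Then $g_v(x_n)=b_nt_n/25$ and $|t_n|\le\log4$.

The critic predicts $0$ and the label is $-1$, so (2) gives $\sum_n(2g_v+g_v^2)(x_n)\ge-R_c$. On the event of Lemma 4, for all $v\in\mathcal F$,
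$$\sum_n\mathbb E_n\big[(2g_v+7g_v^2)(x_n)\big]\ge-(51R_c+12\ell).\tag{8}$$
The function $(e^t-1-t)/t^2$ is increasing and exceeds $0.33$ at $t=-\log4$. Since $b_n\le2$,
$$(2g_v+7g_v^2)(x_n)\le\frac2{25}b_n\big(t_n+0.28\,t_n^2\big)\le\frac2{25}b_n(e^{t_n}-1).\tag{9}$$
The three kinds of edges in Algorithm 1 correspond to the three terms of Lemma 3, with $u=v_n$ and $\xi=\xi_n$. Explicitly,
$$\mathbb E_n\big[b_n(e^{t_n}-1)\big]=\frac\beta{2KH}\big(\mathcal L_\beta(v,\xi_n)-\mathcal L_\beta(v_n,\xi_n)\big).\tag{10}$$
Combining (8), (9) and (10) proves the lemma. ∎

### C.3 Regret of the Actor

Let $(s_n,a_n,s_n')$ be the transition drawn in step 2, and let $q_n=\frac\alpha{24}Y_n(s_n,a_n,s_n')$. Write
$$h_n=\frac{w_n(s_n,a_n)}Cq_n,\qquad k_n(w)=\frac{w(s_n,a_n)}C(2q_n-q_n^2),\qquad \Gamma=\frac{12CH}\alpha .$$
The function $k_n$ is linear in $w$. Since $w/C\in[0,1]$, it is at most the value of $2h_w-h_w^2$ at the actor's input.

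**Lemma 6.** *Fix $w\in\mathrm{conv}(\mathcal W)$ and let $\mu=w\nu$. Each of the following holds with probability at least $1-e^{-\ell}$:*
$$\Gamma\sum_n(2h_n-h_n^2)\le H\sum_n\mathbb E_{\mu_n}[Y_n]+4\Gamma\ell,\tag{11}$$
$$\Gamma\sum_nk_n(w)\ge H\sum_n\mathbb E_\mu[Y_n]-\frac\alpha8\mathrm{Var}_N(\mu)-\Gamma\ell.\tag{12}$$

*Proof.* For $x\ge-\frac12$ we have $e^{x-x^2}\le1+x$. Hence $\exp\sum_n(h_n/2-h_n^2/4-\mathbb E_nh_n/2)$ has expectation at most one. Markov's inequality and the identity $2\Gamma\,\mathbb E_nh_n=H\mathbb E_{\mu_n}[Y_n]$ give (11).

For $|x|\le1$ we have $e^{-x}\le1-x+x^2$. The same argument shows that $\sum_nk_n\ge\sum_n\mathbb E_n[k_n-k_n^2]-\ell$ with probability at least $1-e^{-\ell}$. Since $|q_n|\le\frac1{24}$, we have $k_n^2\le5\frac wCq_n^2$. Thus
$$\Gamma\,\mathbb E_n[k_n-k_n^2]\ge\Gamma\,\mathbb E_n\Big[\frac wC(2q_n-6q_n^2)\Big]=H\,\mathbb E_\mu\Big[Y_n-\frac\alpha8Y_n^2\Big],$$
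which gives (12). ∎

### C.4 Summary

With labels $+1$, (2) implies
$$\sum_nk_n(w)\le\sum_n(2h_n-h_n^2)+R_a$$
for every $w\in\mathcal W$. By linearity of $k_n$, this extends to $\mathrm{conv}(\mathcal W)$. Together with (11) and (12), it gives
$$\mathrm{Regret}^a_N(\mu)-\frac\alpha8\mathrm{Var}_N(\mu)\le\Gamma(R_a+5\ell).$$
For $\ell=\log(3/\delta)$, the three events of Lemmas 5 and 6 hold together with probability at least $1-\delta$. In both access models $\|\mu_n\|_1\le K$. Substituting into Corollary 1 and taking the infimum over $v\in\mathcal F$ proves Theorem 2. ∎

**An efficient critic.** Suppose $\lambda_v$ is linear in a parameter $\theta$, ranging over a compact convex subset of $\mathbb R^{d_v}$ of diameter $D$. The prediction in round $n$ is then $\phi_n^\top\theta$ plus a known offset. Let $\hat y_n$ be its value at $\theta_n$, and let $G_n=D^{-2}I+\sum_{k\le n}\phi_k\phi_k^\top$.

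The online Newton step [24] obtains $\theta_{n+1}$ by projecting $\theta_n-(\hat y_n-y_n)G_n^{-1}\phi_n$ in the $G_n$-norm. Expanding the square bounds its excess loss in round $n$ by
$$\|\theta_n-\theta\|^2_{G_{n-1}}-\|\theta_{n+1}-\theta\|^2_{G_n}+\frac94\phi_n^\top G_n^{-1}\phi_n .$$
Summing gives $R_c\le1+\frac94\log\det(D^2G_N)$, which is $\tilde O(d_v)$ for bounded features.

## D Sample Complexity with Offline Data

### D.1 Proof of Theorem 3

Although the runs share data, each one separately has the law analyzed in Appendix C. By the Azuma–Hoeffding inequality, each run satisfies
$$\Big|\frac1N\sum_n\big(v_n(s_{0,n})-p^\top v_n\big)\Big|\le\sqrt{\frac\ell{2N}}$$
except with probability $2e^{-\ell}$. This bound, Lemma 5, (11) and (12) hold for all $w\in\mathcal W$ with probability at least $1-5|\mathcal W|e^{-\ell}=1-\delta$. We work on that event.

In the run for $w$, the policy in (4) is $\pi_{w\nu}$, whose value function lies in $\mathcal F$. By (11), (5) and Lemma 5 with $\beta=1$,
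$$\hat J(w)\le V^{\pi_{w\nu}}+\frac{25CH(51R_c+12\ell)}N+\frac{4\Gamma\ell}N+\sqrt{\frac\ell{2N}}.$$
Now suppose $\mu^\pi=w^\pi\nu$ with $w^\pi\in\mathcal W$. In its run, $2h_n-h_n^2\ge k_n(w^\pi)$. By (12) and Lemma 2,
$$\hat J(w^\pi)\ge V^\pi-\frac\alpha2-\frac{\Gamma\ell}N-\sqrt{\frac\ell{2N}}.$$
Since $\hat J(\hat w)\ge\hat J(w^\pi)$,
$$V^\pi-V^{\hat\pi}\le\frac\alpha2+\frac{60CH\ell}{\alpha N}+\sqrt{\frac{2\ell}N}+\frac{25CH(51R_c+12\ell)}N .$$
Substituting the value of $\alpha$ proves the theorem. ∎

### D.2 Proof of Corollary 3

For $\pi\in\Pi$, regard the Markov chain on state-action pairs under $\pi$ as an MDP with a single action. Its value function is the action-value function of $\pi$, its occupancy measure is $\mu^\pi$, and its return is $V^\pi$. We obtain its samples by appending an action drawn from $\pi$ to each initial state and each next state.

This MDP has only one policy, so Assumption 1 holds with $\mathcal F=\mathcal Q$. Compute (6) for every pair $(\pi,w)$, and return the policy of a maximizing pair. The two bounds on $\hat J$ in Appendix D.1 apply, with a union bound over $\Pi\times\mathcal W$. No step uses knowledge of $\nu$. ∎

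## E Proof of the Lower Bounds

Both constructions use two actions, labeled $0$ and $1$. They have an absorbing state $\mathsf g$ with reward $1$ and an absorbing state $\mathsf b$ with reward $0$. Every other state has reward $0$. Under either action, such a state stays in place with probability $\gamma$ and *exits* otherwise.

The value of such a state is $\kappa$ times the expected value at its exit destination, where $\kappa=\gamma/(1+\gamma)\ge\frac13$. The distributions $p$ and $\nu$ are the same across each family. Below, $N$ denotes the number of tuples or queries.

### E.1 The Actor Term

Take states $x\in\{1,\dots,d\}$, with $p$ uniform on them, and let $\tau=12\epsilon\le\frac14$. Instances are indexed by $\theta\in\{0,1\}^d$. An exit from $(x,a)$ goes to $\mathsf g$ with probability $\frac12+\tau$ if $a=\theta_x$, and with probability $\frac12-\tau$ otherwise. All remaining exits go to $\mathsf b$.

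Let $\nu$ put mass $\frac1{Cd}$ on each pair $(x,a)$, and split the rest equally between $(\mathsf g,0)$ and $(\mathsf b,0)$. Let $\mathcal W$ consist of the optimal density ratios of the $2^d$ instances, using action $0$ at the absorbing states. They are bounded by $C$. The value function of an induced policy depends only on where it agrees with $\theta$. So Assumption 1 holds with a common class of size $2^d$.

Suppose two instances differ only at $x$. The exit laws at each pair $(x,a)$ have divergence at most $\frac{4\tau^2}{1/4-\tau^2}\le\frac{64}3\tau^2$. Hence the two data laws satisfy
$$\mathrm{KL}\le\frac{64\tau^2}{3H}\,\mathbb E[N_x],\tag{13}$$
where $N_x$ counts the samples at $x$. Offline, $\mathbb E[N_x]=\frac{2N}{Cd}$. If $N\le\frac{CHd}{86\tau^2}$, Pinsker's inequality bounds the total variation distance by $\frac12$.

Let $F=\frac1d\sum_x\hat\pi(1-\theta_x|x)$. Pairing instances that differ in one coordinate shows that the average of $\mathbb E[F]$ over $\theta$ is at least $\frac14$. Since $F\le1$, some instance has $\Pr(F>\frac18)\ge\frac17$. On that event the policy loss is $2\kappa\tau F>\tau/12=\epsilon$. This proves $N=\Omega(CHd/\epsilon^2)$.

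With adaptive generative queries, (13) still holds by the chain rule, and $\sum_xN_x\le N$. If $N\le\frac{Hd}{43\tau^2}$, the divergence averaged over $x$ and $\theta$ is at most $\frac12$. By Pinsker's and Jensen's inequalities, so is the averaged total variation distance. The same argument then proves part (ii).

### E.2 The Critic Term

Let $M=2^{d'-1}\ge16$ and $\tau=\sqrt{48\epsilon}\le1$. Take an initial state $s_0$ and states $x\in\{\pm1\}^M$. Instances are indexed by $(a^*,k)\in\{0,1\}\times\{1,\dots,M\}$.

- An exit from $(s_0,a^*)$ goes to a uniformly random $x$.
- An exit from $(s_0,1-a^*)$ goes to $x$ with probability $2^{-M}(1-\tau x_k)$.
- An exit from $x$, under either action, goes to $\mathsf g$ with probability $\frac12(1+\tau x_k)$, and otherwise to $\mathsf b$.

Always taking $a^*$ at $s_0$ has value $\kappa^2/2$. Always taking the other action has value $\kappa^2(1-\tau^2)/2$. The value is linear in the action probability.

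Let $\nu$ put mass $1/C$ on each pair at $s_0$, and total mass $1/C$ uniformly on the pairs $(x,0)$. Split the rest equally between $(\mathsf g,0)$ and $(\mathsf b,0)$. The optimal occupancy measure that uses action $0$ away from $s_0$ does not depend on $k$, and its density ratio is at most $C$. We can therefore take $|\mathcal W|=2$. For each $k$ the two induced policies have two value functions, so Assumption 1 holds with $|\mathcal F|=2M=2^{d'}$.

Let $P_0$ be the law of one tuple when $\tau=0$. In instance $(a^*,k)$, a tuple has density $1+\varphi_k$ relative to $P_0$. Here $\varphi_k=\pm\tau x_k$ on exits from $(s_0,1-a^*)$ and on exits from the states $x$, with a sign that does not depend on $k$. Elsewhere $\varphi_k=0$.

Under $P_0$, those exits have total probability $\frac2{CH}$, and $x$ is uniform. Therefore
$$\mathbb E_{P_0}[\varphi_k]=0,\qquad\mathbb E_{P_0}[\varphi_k\varphi_{k'}]=\frac{2\tau^2}{CH}\mathbf 1\{k=k'\}.$$
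Let $\bar P_{a^*}$ be the law of $N$ tuples when $k$ is uniform. If $N\le\frac{CH\log M}{4\tau^2}$, then
$$\chi^2\big(\bar P_{a^*}\,\|\,P_0^{\otimes N}\big)=\frac1M\Big[\Big(1+\frac{2\tau^2}{CH}\Big)^N-1\Big]\le M^{-1/2}.$$
So the total variation distance between $\bar P_0$ and $\bar P_1$ is at most $M^{-1/4}\le\frac12$.

In some instance, then, the output puts mass at least $\frac12$ on the wrong action with probability at least $\frac14$. Its loss is then at least $\kappa^2\tau^2/4\ge\tau^2/36>\epsilon$. This proves $N=\Omega(CHd'/\epsilon)$.

Both families satisfy the hypotheses of part (i). The larger of the two lower bounds is at least half their sum, which completes the proof of Theorem 4. ∎
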